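\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\calf{\mathcal F}
\def\cald{\mathcal D}
\def\call{\mathcal L}
\def\cala{\mathcal A}
\def\cale{\mathcal E}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$\medskip}
\title{The cost of memoryless feedback in scalar linear-quadratic control under non-Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under non-Markovian switching, the optimal gain of a linear-quadratic problem depends in general on the past of the regime process. We ask how much is lost by feedback laws, however nonlinear, that see only the time, the present regime and the present state. For scalar systems with multiplicative Brownian noise of small intensity $\sigma$, we show that the loss stays bounded away from zero whenever noiseless optimal trajectories cross within a regime. This covers an explicit class of semi-Markov models. We then consider a regime making a single excursion, with exponential waiting time and duration, whose onset raises the optimal cost. Here an explicit sign condition decides between two cases: either the loss stays bounded away from zero, or it is asymptotic to a constant times $\sigma^{4/3}$. We compute the constant, which involves the first zero of the Airy function.
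\end{abstract}

\section{Introduction}

To describe the question, we start from a regime-switching diffusion
$$
\left\{\begin{array}{rcl}
dX_t&=&(A(I_t)X_t+B(I_t)u_t)\,dt+\sigma\sum_{j=1}^dC^j(I_t)X_t\,dW^j_t,\\
X_0&=&x\in\R^n,
\end{array}\right.
$$
and the cost
$$
J_\sigma(u)=\E\left[\int_0^T(\langle S(I_t)X_t,X_t\rangle+|u_t|^2)\,dt+\langle G(I_T)X_T,X_T\rangle\right],
$$
where the regime $I$ is piecewise constant and independent of the Brownian motion $W$. If $I$ is a Markov chain, coupled Riccati equations give an optimal control which is a function of $(t,I_t,X_t)$, see \cite{CoFrTo}. Confortola, Fuhrman, Guatteri and Tessitore \cite{CFGT} removed the Markov assumption. Their optimal control is $u_t=-B(I_t)'P_{t-}X_t$, where $P$ solves a backward stochastic Riccati equation. The gain is now a functional of the past of $I$, so the controller needs a memory.

This paper asks how far that feedback law can be simplified. We call a control \emph{memoryless} if $u_t=\kappa(t,I_t,X_t)$ for some Borel function $\kappa$, and we study the loss
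$$
\Delta(\sigma)=\inf_{u\ \rm memoryless}J_\sigma(u)-\langle P_0x,x\rangle .
$$
A path-dependent gain does not by itself force a large loss. A nonlinear law can record past switches in small displacements of the state and read them back later. A lower bound has to exclude every scheme of this kind, with no control on the size or regularity of $\kappa$.

Our first result is such a bound for scalar systems. If two optimal trajectories of the noiseless problem can cross while they share a regime, then $\liminf_{\sigma\downarrow0}\Delta(\sigma)>0$ (Theorem \ref{th:cross}). This applies to two-regime semi-Markov models under explicit nondegeneracy conditions (Corollary \ref{cor:semi}).

The main result, Theorem \ref{th:main}, concerns a scalar plant that fails once and is then repaired for good. Thus $I=\one_{[T_1,T_2)}$, with $T_1$ and $T_2-T_1$ independent and exponential, and the controller lacks exactly one bit: whether the failure has already happened. We assume that a failure raises the optimal cost. Then either the optimal trajectories cross, or
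\begin{equation}\label{intro:airy}
\lim_{\sigma\downarrow0}\frac{\Delta(\sigma)}{\sigma^{4/3}}=\alpha\int_0^Tm(t)\,c(t)^{2/3}\,dt .
\end{equation}
Here $-\alpha=-2.338\ldots$ is the first zero of the Airy function, and $m,c$ are explicit in terms of three ordinary Riccati equations. In both cases the loss of \emph{linear} memoryless laws stays bounded away from zero. For instance, let both rates equal one and take
\begin{equation}\label{example}
dX_t=(I_tX_t+u_t)\,dt+\sigma X_t\,dW_t,\quad X_0=1,\qquad
J_\sigma(u)=\E\left[\int_0^Tu_t^2\,dt+g\,I_TX_T^2\right].
\end{equation}
For every $T$, formula \eqref{intro:airy} holds if $0<g\le1$, while the loss does not vanish if $g>1$.

The exponent has a simple heuristic explanation. The bit is stored as the side of a moving threshold on which the state lies. Keeping the state within distance $h$ of the threshold, without crossing it, costs about $\sigma^4/h^2$. Pushing the state across in time $\tau$ after a failure costs $h^2/\tau$, and with probability of order $\tau$ the repair comes first and the bit is lost. The three terms balance at $\tau=h=\sigma^{4/3}$. Our lower bound shows that no Borel law beats the best such scheme, even in the leading constant.

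The theory of \cite{CFGT} has been extended to controlled diffusion coefficients, jumps in the state and indefinite weights, see \cite{ZDM}, \cite{DWXZ}, with controllers that know the whole past. The closest work on our question is by Jafari and Savla \cite{JS}, who study regime-dependent linear gains for noiseless semi-Markov systems (see Remark \ref{rem:JS}). Tottori and Kobayashi \cite{TK} derive optimality conditions for controllers whose memory is a noisy and costly diffusion. For stabilization under arbitrary switching, \cite{ADG} shows that memory can be dispensed with. The use of the state or the control to carry information goes back to Witsenhausen \cite{Wi}, Bismut \cite{Bi}, and Sandell and Athans \cite{SA}. In Witsenhausen's discrete-time problem, nonlinear laws can beat linear ones by an unbounded factor \cite{MS}, and the optimal cost is known within a constant factor \cite{GPS}. We know of no earlier lower bound on $\Delta(\sigma)$ over all nonlinear laws, nor of a result giving its order.

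Three known ideas enter the proofs. They are the comparison of one-dimensional solutions through their maximum \cite[Ch.~IX, \S3]{RY}, the relation between drift energy and Fisher information \cite{Fo}, and the Airy drift of Ferrari and Spohn \cite{FS}.

Some restriction on the dimension is needed in Theorem \ref{th:cross}, since with two independent inputs in every regime the loss always vanishes (Proposition \ref{prop:two}). We do not determine the rate in that case, or for excursions whose duration is not exponential.

\section{General framework and preliminaries}

We work in the setting of \cite{CFGT}, with a finite set $K$ of regimes. The process $I$ is $K$-valued, right-continuous and piecewise constant, starts from a given point, and is independent of the $d$-dimensional Brownian motion $W$. We write $\mu$ for the random measure of its jump times and marks, and $\tilde\mu$ for the compensated measure. The filtration $(\calf_t)$ is the usual augmentation of the one generated by $(I,W)$. As in \cite{CFGT}, the following is in force throughout.

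\medskip\noindent\textbf{Assumption (A)} The compensator of $\mu((0,t]\times K)$ is finite and continuous in $t$.\medskip

The horizon $T\in(0,\infty)$ is fixed, and $\|\cdot\|$ is the norm of $L^2(\P(d\omega)\,dt)$. The letter $M$ denotes constants that do not depend on $\sigma$ and may change from line to line. In the next two lemmas $W$ is a real Brownian motion with respect to an arbitrary filtration.

\begin{lemma}\label{lem:comp}
Let $\sigma\ne0$ and let $b:[s,t]\times\R\to\R$ be Borel. Let $X,\tilde X$ be continuous adapted solutions on $[s,t]$ of
$$dX_r=b(r,X_r)\,dr+\sigma X_r\,dW_r$$
such that $\int_s^t(b(r,X_r)^2+b(r,\tilde X_r)^2)\,dr<\infty$ a.s. Then $X\le\tilde X$ on $[s,t]$, a.s. on the event $\{X_s\le\tilde X_s,\ \min_{[s,t]}\tilde X>0\}$.
\end{lemma}
\textbf{Proof.} By conditioning we may assume $X_s\le\tilde X_s$. After division by $\exp(\sigma W_r-\sigma^2r/2)$ both processes are absolutely continuous. Hence $Z=X\vee\tilde X$ solves the same equation, with a.s. square integrable drift and $Z_s=\tilde X_s$.

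For a continuous path $y$, let $\tau_L(y)$ be the first time $r$ at which $y_r\le1/L$ or $\int_s^rb(r',y_{r'})^2dr'\ge L$, capped at $t$. Up to $\tau_L$ the drift of either $Z$ or $\tilde X$ can be removed by Girsanov's theorem. The result is a stopped geometric Brownian motion, and the density is the same functional of the path in both cases. So the two stopped processes have the same law. Letting $L\to\infty$, the laws of $Z$ and $\tilde X$ agree on strictly positive paths. In particular, for each $r$,
$$\E[\arctan(Z_r)\one_{\min Z>0}]=\E[\arctan(\tilde X_r)\one_{\min\tilde X>0}].$$
The integrands are ordered, so they are a.s. equal. Thus $Z=\tilde X$ on $\{\min\tilde X>0\}$. \qed

For a probability density $\rho$ on $\R$ we set $\cald(\rho)=\int|(\sqrt\rho)'|^2dy$, a quarter of its Fisher information. The next lemma is a weighted and regularized form of the relation in \cite{Fo}.

\begin{lemma}\label{lem:fisher}
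Let $0<\sigma\le1/2$, let $f$ be progressively measurable with $\|f\|\le1$, and let $\zeta$ be a standard normal variable independent of $(f,W)$. Denote by $\rho_t$ the density of
$$Y_t=\sigma^2\zeta+\int_0^tf_r\,dr+\sigma W_t .$$
For every positive $m\in C^1([0,T])$ there is $M=M(m,T)$ such that
$$\int_0^Tm(t)\,\E f_t^2\,dt\ \ge\ \sigma^4\int_0^Tm(t)\,\cald(\rho_t)\,dt-M\sigma^2|\log\sigma|.$$
\end{lemma}
\textbf{Proof.} Let $\varphi$ be the density of $\sigma^2\zeta$ and put $\hat Y=Y-\sigma^2\zeta$. Then $\rho_t(y)=\E\varphi(y-\hat Y_t)$. With $j_t(y)=\E[f_t\varphi(y-\hat Y_t)]$, It\^o's formula gives $\partial_t\rho=-\partial_y(j-\frac{\sigma^2}2\partial_y\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\int\frac{j_t^2}{\rho_t}\,dy\le\E f_t^2,\qquad 4\cald(\rho_t)=\int\frac{(\partial_y\rho_t)^2}{\rho_t}\,dy\le\sigma^{-4}.
\end{equation}
The function $H(t)=\int\rho_t\log\rho_t\,dy$ lies between $-\frac12\log(2\pi e\,\E Y_t^2)$ and $\log\sup\varphi$, so $|H|\le M|\log\sigma|$. It is absolutely continuous, with
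$$\dot H=\int\frac{j\,\partial_y\rho}{\rho}\,dy-2\sigma^2\cald(\rho).$$
To justify this, differentiate $\int[(\rho+\eps)\log(\rho+\eps)-\eps\log\eps]\,dy$ and let $\eps\downarrow0$, using \eqref{CS} for domination. Expanding $\int(j-\frac{\sigma^2}2\partial_y\rho)^2/\rho\,dy\ge0$ now gives $\E f_t^2\ge\sigma^2\dot H(t)+\sigma^4\cald(\rho_t)$. Multiply by $m$ and integrate by parts. \qed

Let $-\alpha$ be the largest zero of the Airy function, and put $\Psi(\xi)={\rm Ai}(\xi-\alpha)$. We use the following classical facts, see \cite[Ch.~9]{NIST}:
\begin{equation}\label{airy}
\begin{array}{c}
\Psi''=(\xi-\alpha)\Psi,\qquad \Psi(0)=0<\Psi'(0),\qquad 0<\Psi<1\ \mbox{ on }(0,\infty),\\[1mm]
\Psi'/\Psi\sim-\xi^{1/2},\qquad -\log\Psi\sim\frac23\xi^{3/2}\qquad\mbox{as }\xi\to\infty .
\end{array}
\end{equation}
For $c>0$, the function $\Psi(c^{1/3}\xi)$ is the Dirichlet ground state of $-d^2/d\xi^2+c\,\xi$ on $(0,\infty)$, with eigenvalue $\alpha c^{2/3}$.

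\begin{lemma}\label{lem:airy}
For $c>0$ and $L\ge2$, let $\Lambda_L(c)$ be the infimum of
$$\int_\R\big[(\psi')^2+c\,(\xi^+\wedge L)\,\psi^2\big]\,d\xi$$
over $\psi\in H^1(\R)$ with $\int\psi^2=1$ and $\int_{-\infty}^0\psi^2\le1/L$. Then $\Lambda_L(c)\to\alpha c^{2/3}$ as $L\to\infty$.
\end{lemma}
\textbf{Proof.} Testing with the ground state gives $\Lambda_L(c)\le\alpha c^{2/3}$. Almost minimizers $\psi_L$ are therefore bounded in $H^1$, and $\int_a^\infty\psi_L^2\le M/a$ for $0<a\le L$. Any sequence of them with $L\to\infty$ has a subsequence converging weakly in $H^1$ and strongly in $L^2$. The limit has norm one and vanishes on $(-\infty,0]$. Lower semicontinuity gives the claim. \qed

\section{Assumptions and statement of the problem}

We consider the state equation and the cost $J_\sigma$ of the introduction, with $\sigma\in[0,1]$. Admissible controls are the predictable $\R^k$-valued processes with $\|u\|<\infty$. We put $V(\sigma)=\inf_uJ_\sigma(u)$. We write $A_i=A(i)$, and similarly for the other coefficients. Since $I_t=I_{t-}$ for almost every $t$, we do not distinguish the two inside time integrals.

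\begin{hypothesis}\label{hyp:gen}
For each $i\in K$ we have $A_i,C^j_i\in\R^{n\times n}$ and $B_i\in\R^{n\times k}$, and the matrices $S_i,G_i$ are symmetric and nonnegative.
\end{hypothesis}

This is assumed from now on. We call the system \emph{scalar} if $n=k=d=1$, $x=1$, and $B_i\neq0$, $C_i\ne0$ for every $i$. We recall Proposition 4.4 and Theorems 4.5 and 4.6 of \cite{CFGT}.

\begin{theorem}[\cite{CFGT}]\label{th:CFGT}
With coefficients evaluated at $I_t$, the equation
\begin{align*}
-dP={}&\Big(A'P+PA+\sum_j\big[\sigma^2(C^j)'PC^j+\sigma(C^j)'Q^j+\sigma Q^jC^j\big]-PBB'P+S\Big)dt\\
&-\sum_jQ^jdW^j-\int_KU(i)\,\tilde\mu(dt,di),\qquad P_T=G(I_T),
\end{align*}
has a unique solution with $P=P^\sigma$ bounded and $Q,U$ square integrable. Moreover $P^\sigma\ge0$, $V(\sigma)=\langle P^\sigma_0x,x\rangle$, the optimal control exists and is unique, and every admissible $u$ satisfies
\begin{equation}\label{fund}
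J_\sigma(u)-V(\sigma)=\|u+B(I)'P^\sigma X\|^2 .
\end{equation}
\end{theorem}

\begin{definition}
An admissible control $u$ with state $X$ is memoryless if there is a Borel map $\kappa:[0,T]\times K\times\R^n\to\R^k$ such that $u_t=\kappa(t,I_t,X_t)$, $\P(d\omega)\,dt$-a.e. It is linear memoryless if $\kappa$ can be chosen linear in the last variable. The infima of $J_\sigma(u)-V(\sigma)$ over these two classes are denoted by $\Delta(\sigma)$ and $\Delta_{\rm lin}(\sigma)$.
\end{definition}

The map $\kappa$ may depend on $\sigma$, on $x$ and on the law of $I$. We require no growth condition and no uniqueness for the closed loop equation.

Let $(\bar u,\bar X)$ be the optimal pair for $\sigma=0$. It is adapted to $I$ alone, because conditioning a control on the path of $I$ does not increase $J_0$. For a scalar system $\bar X$ solves a linear equation with bounded coefficient, so it is bounded below by a positive constant.

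\begin{lemma}\label{lem:stab}
We have $V(\sigma)\to V(0)$ as $\sigma\to0$. If $\sigma_l\to0$ and $J_{\sigma_l}(u^l)-V(\sigma_l)\to0$, then $\|u^l-\bar u\|\to0$, and the corresponding states satisfy $\E\sup_t|X^l_t-\bar X_t|^2\to0$.
\end{lemma}
\textbf{Proof.} The usual estimates for linear equations give $|J_\sigma(u)-J_0(u)|\le M\sigma(1+\|u\|^2)$. Since $J_\sigma(u)\ge\|u\|^2$, almost optimal controls are bounded. Hence $V(\sigma)\to V(0)$ and $J_0(u^l)\to V(0)$. Strong convexity gives $J_0(u)-V(0)\ge\|u-\bar u\|^2$, so $u^l\to\bar u$, and the convergence of the states follows. \qed

\section{The cost of memoryless feedback}

\subsection{Crossing trajectories}

\begin{definition}
Let $\tilde I$ be an independent copy of $I$, and let $\tilde X$ be the noiseless optimal trajectory corresponding to it. A scalar system has crossings if, for some $i\in K$ and $0\le s<t\le T$,
$$\P\big(I=\tilde I=i\mbox{ on }[s,t],\ \ \bar X_s<\tilde X_s,\ \ \bar X_t>\tilde X_t\big)>0 .$$
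\end{definition}

\begin{theorem}\label{th:cross}
If a scalar system has crossings, then $\liminf_{\sigma\downarrow0}\Delta(\sigma)>0$.
\end{theorem}
\textbf{Proof.} Otherwise there are $\sigma_l\downarrow0$ and memoryless controls, given by maps $\kappa_l$, whose loss tends to zero. Their states are measurable functionals $X^l=\Xi_l(I,W)$. Take $\tilde I$ independent of $(I,W)$ and set $\tilde X^l=\Xi_l(\tilde I,W)$, with the same Brownian motion. By Lemma \ref{lem:stab}, for large $l$ the event
$$\{I=\tilde I=i\mbox{ on }[s,t],\ \ X^l_s<\tilde X^l_s,\ \ X^l_t>\tilde X^l_t,\ \ \min\tilde X^l>0\}$$
has positive probability. Conditionally on $\{I=\tilde I=i\mbox{ on }[s,t]\}$, the process $W$ is still a Brownian motion in its filtration enlarged by $(I,\tilde I)$. Both states then solve on $[s,t]$ the equation with drift $A_iy+B_i\kappa_l(r,i,y)$ and diffusion coefficient $\sigma_lC_iy$. This contradicts Lemma \ref{lem:comp}. \qed

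\begin{corollary}\label{cor:semi}
Consider a scalar system with $K=\{0,1\}$ and $I_0=0$. Let the holding times be independent, with a continuous positive hazard rate $\lambda_i(\cdot)$ in regime $i$. Suppose that one of the two rates is not constant on any interval $[0,\eps]$, and that
$$G_0\ne G_1,\qquad A_0-B_0^2G_0\ne A_1-B_1^2G_1 .$$
Then $\liminf_{\sigma\downarrow0}\Delta(\sigma)>0$.
\end{corollary}
\textbf{Proof.} The system
$$-\partial_tq_i(t,s)=2A_iq_i-B_i^2q_i^2+S_i+\lambda_i(|t-s|)\big(q_{1-i}(t,t)-q_i(t,s)\big),\qquad q_i(T,s)=G_i,$$
is a differential equation in $C([0,T];\R^2)$ with locally Lipschitz right-hand side. It preserves nonnegativity and its quadratic term is nonpositive, so it has a solution on $[0,T]$. By It\^o's formula and uniqueness, $P^0_t=q_{I_t}(t,s)$, where $s$ is the last jump time up to $t$ (or $0$ if there is none). So $\log\bar X$ has slope $v_{I_t}(t,s)$, where $v_i=A_i-B_i^2q_i$.

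Choose $t_0\in(0,T)$ so that $v_0$ and $v_1$ have disjoint ranges on $\{t\ge t_0\}$. Let $\lambda_i$ be the rate that is not constant near $0$. As $G_0\ne G_1$, the derivative $\partial_tq_i(T,s)$ is not constant for $s\in(t_0,T)$. Hence there are $t_0<s<t<T$ such that $v_i(t,\cdot)$ is not constant on any neighbourhood of $s$.

Consider paths whose jumps in $[0,T]$ are $t_0<\tau_1<\dots<\tau_l=s$, with $l\in\{3,4\}$ chosen so that the last regime is $i$. Fix $\tau_2,\ldots,\tau_{l-1}$. Then $\log\bar X_t$ is continuous in $(\tau_1,\tau_l)$, and its limits as $\tau_1\downarrow t_0$ and $\tau_1\uparrow\tau_2$ differ. So it sweeps a nondegenerate interval as $\tau_1$ varies. Choose $s'$ close to $s$ with $v_i(t,s')\ne v_i(t,s)$. The intervals obtained for $\tau_l=s$ and $\tau_l=s'$ overlap. We thus find two trajectories that meet at time $t$, in regime $i$, with different slopes. Their crossing persists under small changes of the jump times, which have a positive joint density. Theorem \ref{th:cross} applies. \qed

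\subsection{A single excursion}

From here to the end of Section \ref{sec:upper} the system is scalar, $K=\{0,1\}$, and $I=\one_{[T_1,T_2)}$. The times $T_1$ and $T_2-T_1$ are independent and exponential, with constant rates $\lambda_0,\lambda_1>0$. After rescaling $\sigma$, and changing the sign of $W$ if needed, we take $C_0=1$.

Let $N_t\in\{0,1,2\}$ be the number of jumps up to time $t$. By It\^o's formula and uniqueness, $P^0_t=p_{N_t}(t)$, where
\begin{equation}\label{ric}
\left\{\begin{array}{ll}
-\dot p_0=2A_0p_0-B_0^2p_0^2+S_0+\lambda_0(p_1-p_0),&p_0(T)=G_0,\\
-\dot p_1=2A_1p_1-B_1^2p_1^2+S_1+\lambda_1(p_2-p_1),&p_1(T)=G_1,\\
-\dot p_2=2A_0p_2-B_0^2p_2^2+S_0,&p_2(T)=G_0.
\end{array}\right.
\end{equation}
For $P^\sigma$ one replaces $2A_i$ by $2A_i+\sigma^2C_i^2$, so $|P^\sigma-P^0|\le M\sigma^2$.

\begin{hypothesis}\label{hyp:exc}
The onset of the excursion raises the optimal cost: $p_1>p_0$ on $[0,T]$.
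\end{hypothesis}

Before $T_1$ the noiseless optimal state is $z(t)=\exp\int_0^t(A_0-B_0^2p_0)\,dr$. After $j$ jumps, $\log(\bar X/z)$ has slope $w_j$, where
$$w_0=0,\qquad w_1=(A_1-B_1^2p_1)-(A_0-B_0^2p_0),\qquad w_2=B_0^2(p_0-p_2).$$
From \eqref{ric} and Hypothesis \ref{hyp:exc} we get
\begin{equation}\label{key}
\frac d{dt}(z^2w_2)+z^2w_2^2=-\lambda_0B_0^2(p_1-p_0)z^2<0,\qquad w_2(T)=0 .
\end{equation}
In particular $w_2>0$ on $[0,T)$. Finally put $\gamma=\lambda_0B_0^2/B_1^2$ and
$$
m(t)=\frac{e^{-\lambda_0t}z(t)^2}{B_0^2},\qquad
\ell(t)=\frac{\lambda_1B_1^2}{B_0^2z(t)^2}\int_t^Tz^2w_2^2\,dr,\qquad
c=2\gamma\Big(\sqrt{w_1^2+\ell}-w_1\Big).
$$
These three functions are positive on $[0,T)$.

\begin{theorem}\label{th:main}
For the single excursion model, under Hypothesis \ref{hyp:exc}, the following holds.
\begin{enumerate}
\item If $w_1(t)<0$ for some $t\in[0,T]$, then $\liminf_{\sigma\downarrow0}\Delta(\sigma)>0$.
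\item If $w_1\ge0$ on $[0,T]$, then
$$\lim_{\sigma\downarrow0}\sigma^{-4/3}\Delta(\sigma)=\alpha\int_0^Tm(t)\,c(t)^{2/3}dt\in(0,\infty).$$
\item In both cases $\liminf_{\sigma\downarrow0}\Delta_{\rm lin}(\sigma)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}{\em
Hypothesis \ref{hyp:exc} holds for small $T$ whenever $G_1>G_0$. In example \eqref{example} it holds for all $T$ and $g>0$, because $p_2=0$ and
$$-\frac d{dt}(p_1-p_0)=p_0-(p_1+p_0)(p_1-p_0),\qquad (p_1-p_0)(T)=g.$$
There $p_1(t)=g/(g+(1-g)e^{t-T})$ and $w_1=1+p_0-p_1$. So $w_1\ge0$ if $g\le1$, while $w_1(T)<0$ if $g>1$.
}\end{remark}

\noindent\textbf{Proof of parts 1 and 3.} Suppose $w_1(t_0)<0$. By continuity we may take $0<t_0<T$. For $s>t_0$ close to $t_0$,
$$\int_{t_0}^sw_1\,dr<0<\int_{t_0}^sw_1\,dr+\int_s^Tw_2\,dr .$$
If $T_1$ is close to $t_0$ and $T_2$ is slightly less than $s$, then $\bar X_s<z(s)$ and $\bar X_T>z(T)$. A copy with no jump in $[0,T]$ follows $z$. So the system has crossings, and part 1 follows from Theorem \ref{th:cross}.

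Suppose that controls $u^l_t=k_l(t,I_t)X^l_t$ have vanishing loss along $\sigma_l\to0$. By Lemma \ref{lem:stab}, $k_l(t,I_t)\to\bar u_t/\bar X_t$ in measure. Then $k_l(\cdot,0)$ converges in measure both to $-B_0p_0$ and to $-B_0p_2$, which contradicts $w_2>0$. \qed

For part 2 we assume $w_1\ge0$ and set
$$h=\sigma^{4/3}.$$
Given an admissible control, put $R=X/z-1$ and $f=B_I(u+B_Ip_NX)/z$. Then
\begin{equation}\label{eqR}
dR_t=\big(w_{N_t}(t)(1+R_t)+f_t\big)\,dt+\sigma C_{I_t}(1+R_t)\,dW_t,\qquad R_0=0 .
\end{equation}
Let $\call(u)=\|zf/B_I\|^2$. By \eqref{fund},
$$\big|\call(u)^{1/2}-(J_\sigma(u)-V(\sigma))^{1/2}\big|\le M\sigma^2\|X\|,$$
and $\|X\|$ is bounded when either square root is bounded. It therefore suffices to prove part 2 for the infimum of $\call$ over memoryless controls.

A predictable process is a nonanticipating functional of $W$ before $T_1$, of $(T_1,W)$ between the jumps, and of $(T_1,T_2,W)$ afterwards, see for instance \cite{Ph}. We mark the three pieces by the superscripts $\circ$, $s$ and $s,t$, where $s$ and $t$ are the values of $T_1$ and $T_2$. Thus $R^\circ$, $R^s$ and $R^{s,t}$ are adapted to the Brownian filtration $(\calf^W_r)$ and are defined on $[0,T]$, $[s,T]$ and $[t,T]$. They satisfy $R^s_s=R^\circ_s$ and $R^{s,t}_t=R^s_t$. Integrating over the jump times gives
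\begin{equation}\label{dec}
\call(u)=\int_0^Tm(s)\big[\E(f^\circ_s)^2+\Gamma(s)\big]ds,\qquad
\Gamma(s)=\gamma\int_s^T\omega(s,t)\,\E\big[(f^s_t)^2+\ell^{s,t}\big]\,dt,
\end{equation}
where
$$\omega(s,t)=e^{-\lambda_1(t-s)}\frac{z(t)^2}{z(s)^2},\qquad
\ell^{s,t}=\frac{\lambda_1B_1^2}{B_0^2z(t)^2}\int_t^Tz(r)^2(f^{s,t}_r)^2dr .$$

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Assume Hypothesis \ref{hyp:exc} and $w_1\ge0$. For any memoryless controls $u^\sigma$,
$$\liminf_{\sigma\downarrow0}h^{-1}\call(u^\sigma)\ge\alpha\int_0^Tm\,c^{2/3}dt .$$
\end{proposition}
\textbf{Proof.} We work along a sequence that realizes the lower limit, and we may assume $\call\le Mh$. In particular $\|f^\circ\|^2\le Mh$. Put $\delta=h^{1/4}$.

\emph{First step. The state before the excursion.} On an enlarged space, define $Y$ and $\rho$ as in Lemma \ref{lem:fisher}, with $f=f^\circ$. That lemma and \eqref{dec} give
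\begin{equation}\label{low1}
\call\ge\int_0^Tm(s)\big[\sigma^4\cald(\rho_s)+\Gamma(s)\big]ds-o(h).
\end{equation}
By \eqref{eqR}, $\E\sup_t(R^\circ_t)^2\le Mh$. Since $R^\circ_t-Y_t=\sigma\int_0^tR^\circ dW-\sigma^2\zeta$, it follows that $\E\sup_t|R^\circ_t-Y_t|^2\le M\sigma^2h$. Hence, for $s\le t\le(s+\sigma)\wedge T$,
$$\E|R^\circ_t-Y_s|^2\le M\Big(\sigma\,\E\int_s^{(s+\sigma)\wedge T}(f^\circ_r)^2dr+\sigma^3\Big).$$
The integral of the right-hand side over $s$ is $O(\sigma^3)=o(h^2)$. After passing to a subsequence, for almost every $s\in(0,T)$ we have
\begin{equation}\label{slow}
\sup_{s\le t\le s+\sigma}\E|R^\circ_t-Y_s|^2=o(h^2).
\end{equation}
Fix such an $s$, and fix $L\ge2$ and $\eps>0$. The $o(\cdot)$ terms below may depend on these. Define $\bar y$ by $\P(Y_s>\bar y)=1/L$, and put $\theta=\bar y-\eps h$. By \eqref{slow}, for small $\sigma$,
\begin{equation}\label{quant}
\P(R^\circ_t\ge\theta)\ge\frac1{2L},\qquad s\le t\le s+\sigma .
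\end{equation}

\emph{Second step. An excursion that ends below $\theta$ is not remembered.} We claim that, for almost every $t\in[s,s+\sigma]$,
\begin{equation}\label{missed}
\E[\ell^{s,t}\mid\calf^W_t]\ge\ell(s)-o(1)\qquad\mbox{a.s. on }\Omega_t=\{-\delta\le R^s_t\le\theta\},
\end{equation}
where $o(1)$ is deterministic and uniform in $t$.

Let $\tilde W$ be a Brownian motion which is independent of $W$ on $[0,t]$ and has the same increments as $W$ after $t$. Let $\tilde R$ be the functional $R^\circ$ evaluated at $\tilde W$. Put $\cale_r=\exp(\sigma(W_r-W_t)-\sigma^2(r-t)/2)$ and
$$E=\{\tilde R_t\ge\theta\},\qquad E'=\Big\{\sup_{[t,T]}|\tilde R|\le\delta,\ \sup_{[t,T]}|\cale-1|\le\delta\Big\}.$$
The event $E$ is independent of $W$, and $E\cap E'$ is independent of $\calf^W_t$. Also $\P(E)\ge1/(2L)$ by \eqref{quant}, and $\P(E')\to1$ uniformly in $t$.

Because the control is memoryless, for almost every $(s,t)$ the processes $z(1+R^{s,t})$ and $z(1+\tilde R)$ solve on $[t,T]$ the same equation, with drift $A_0y+B_0\kappa(r,0,y)$. By Lemma \ref{lem:comp}, $R^{s,t}\le\tilde R$ on $\Omega_t\cap E\cap E'$. The process $\chi=(1+R^{s,t})/\cale-1$ is absolutely continuous, and by \eqref{eqR}
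$$f^{s,t}=\cale\,(\dot\chi-w_2\chi-w_2).$$
On $\Omega_t\cap E\cap E'$ we have $\chi_t\ge-\delta$ and $\chi\le3\delta$, for small $\sigma$. We use $(a-w_2)^2\ge w_2^2-2w_2a$, integrate by parts and apply \eqref{key}:
\begin{align*}
\int_t^Tz^2(\dot\chi-w_2\chi-w_2)^2dr
&\ge\int_t^Tz^2w_2^2\,dr+2z(t)^2w_2(t)\chi_t+2\int_t^T\Big[\frac d{dr}(z^2w_2)+z^2w_2^2\Big]\chi\,dr\\
&\ge\int_t^Tz^2w_2^2\,dr-M\delta .
\end{align*}
So $\ell^{s,t}\ge\ell(s)-M\delta$ on $\Omega_t\cap E\cap E'$. As $\ell^{s,t}$ is a functional of $W$, on $\Omega_t$ we get
$$\P(E)\,\E[\ell^{s,t}\mid\calf^W_t]=\E[\ell^{s,t}\one_E\mid\calf^W_t]\ge(\ell(s)-M\delta)\,\P(E\cap E'),$$
which proves \eqref{missed}.

\emph{Third step. The cost of reaching $\theta$.} Since $\ell(s)>0$ and $\omega(s,s)=1$, \eqref{dec} and \eqref{missed} give
\begin{equation}\label{low2}
\Gamma(s)\ge(1-o(1))\,\gamma\,\E\int_s^{s+\sigma}\big[(f^s_t)^2+\ell(s)\one_{\Omega_t}\big]dt .
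\end{equation}
For real $v$ we have $(v-w_1)^2\ge(|v|-w_1)^2$, because $w_1\ge0$. Completing the square, we obtain
\begin{equation}\label{young}
\gamma\big[(v-w_1(s))^2+\ell(s)\big]\ge c(s)\,|v| .
\end{equation}
Let $D=(\theta-R^\circ_s)^+\wedge Lh$ on $\{|R^\circ_s|\le\delta/2\}$, and $D=0$ elsewhere. Put $\tau_0=Lh\,c(s)/(\gamma\ell(s))$ and
$$\tau=\inf\{t\ge s:|R^s_t-R^s_s|=D\}\wedge(s+\tau_0).$$
For small $\sigma$ we have $\tau_0\le\sigma$ and $Lh\le\delta/2$. Then $\one_{\Omega_t}=1$ and $|R^s_t|\le\delta$ for $s\le t<\tau$. By \eqref{eqR},
$$R^s_\tau-R^s_s=\int_s^\tau(f^s_t+w_1(s))\,dt+\varrho,\qquad\E|\varrho|\le M(\delta\tau_0+\sigma\sqrt{\tau_0})=o(h).$$
We claim that
$$\gamma\int_s^\tau\big[(f^s_t)^2+\ell(s)\big]dt\ge c(s)(D-|\varrho|).$$
If $\tau<s+\tau_0$, this follows from \eqref{young} with $v=f^s_t+w_1(s)$. If $\tau=s+\tau_0$, the left-hand side is at least $c(s)Lh\ge c(s)D$. Now use \eqref{low2}, \eqref{slow} and $\P(|R^\circ_s|>\delta/2)\to0$ to obtain
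\begin{equation}\label{low3}
\Gamma(s)\ge c(s)\,\E\big[(\bar y-Y_s)^+\wedge Lh\big]-c(s)\eps h-o(h).
\end{equation}

\emph{Fourth step. Conclusion.} Let $\psi$ be the square root of the density of $(\bar y-Y_s)/h$. Then $\int_{-\infty}^0\psi^2=1/L$. Since $\sigma^4=h^3$, we have $\sigma^4\cald(\rho_s)=h\int(\psi')^2$. So \eqref{low3} gives
$$\liminf h^{-1}\big[\sigma^4\cald(\rho_s)+\Gamma(s)\big]\ge\Lambda_L(c(s))-c(s)\eps .$$
The left-hand side does not depend on $L$ or $\eps$. By Lemma \ref{lem:airy} it is at least $\alpha c(s)^{2/3}$. Fatou's lemma in \eqref{low1} ends the proof. \qed

\subsection{Synthesis of an asymptotically optimal feedback}\label{sec:upper}

The next result completes the proof of Theorem \ref{th:main}.

\begin{proposition}\label{prop:upper}
Assume Hypothesis \ref{hyp:exc} and $w_1\ge0$. For every $\eps>0$ there are memoryless controls $u^\sigma$ such that
$$\limsup_{\sigma\downarrow0}h^{-1}\call(u^\sigma)\le\alpha\int_0^Tm\,c^{2/3}dt+\eps .$$
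\end{proposition}
\textbf{Proof.} Fix $\eta\in(0,1)$, on which constants may now depend. Put $\sigma_1=\sigma|C_1|$ and
$$\ell_\eta=(1+\eta)\ell+\eta,\qquad\hat v=\sqrt{w_1^2+\ell_\eta},\qquad c_\eta=2\gamma(\hat v-w_1).$$
These functions are smooth and positive on $[0,T]$, and
\begin{equation}\label{equal}
\gamma\big[(\hat v-w_1)^2+\ell_\eta\big]=c_\eta\hat v .
\end{equation}

\emph{First step. The feedback law.} For $y<0$ let
$$\xi=c_\eta(t)^{1/3}|y|/h,\qquad F(t,y)=-2\sigma^2\log\Psi(\xi)>0 .$$
Define
$$
v(t,0,y)=\begin{cases}-\frac12\partial_yF(t,y),&y<0,\\ w_2(t)+\sigma^2/y,&y>0,\end{cases}\qquad
v(t,1,y)=\begin{cases}\hat v(t),&y<0,\\ w_1(t)+\sigma_1^2/(y+\sigma_1^2),&y\ge0,\end{cases}
$$
and $v(t,0,0)=0$. For $x>0$ set
$$\kappa(t,i,x)=\frac x{B_i}\Big[v\Big(t,i,\log\frac x{z(t)}-h\Big)-A_i+\frac{\dot z(t)}{z(t)}+\frac{\sigma^2C_i^2}2\Big],$$
and set $\kappa=0$ for $x\le0$. In the variable $Z=\log(X/z)-h$ the closed loop equation is
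$$dZ_t=v(t,I_t,Z_t)\,dt+\sigma C_{I_t}dW_t,\qquad Z_0=-h .$$
Write $\cala_i=\partial_t+v(t,i,y)\partial_y+\frac12\sigma^2C_i^2\partial_y^2$. By \eqref{airy} and $\sigma^2=h^{3/2}$, we have $|\partial_tF|\le M(\sigma^2+|y|^{3/2})$. The Airy equation then gives, in regime $0$ and for $y<0$,
\begin{equation}\label{HJ}
\cala_0F+v^2+c_\eta|y|=\alpha hc_\eta^{2/3}+\partial_tF\le\alpha hc_\eta^{2/3}+M(\sigma^2+|y|^{3/2}).
\end{equation}
Also by \eqref{airy}, $F\le M\sigma^2(1+\xi^{3/2}+\log^+(1/\xi))$ and $1/\xi\le M(1+|\Psi'/\Psi|)$. Hence
\begin{equation}\label{Fbound}
F\le M\Big(\sigma^2+|y|^{3/2}+\min\Big\{h|v(t,0,y)|,\ \sigma^2\log^+\frac1{|y|}\Big\}\Big).
\end{equation}

\emph{Second step. Existence and moments.} Below, It\^o's formula is applied after localization, to functions whose first space derivative is locally Lipschitz.

In both regimes $yv\le M\sigma^2$ for $y<0$, and $yv\le M(y+\sigma^2)$ for $y>0$. So $\cala_i(y^-)^2\le M\sigma^2$ and $\cala_i\cosh2y\le M\cosh2y$, and there is no explosion. In regime $0$ the drift is smooth off $y=0$. That point is not reached from below, by \eqref{HJ} and $F(t,0-)=\infty$. It is not reached from above, since $\cala_0(1/y)\le0$. In regime $1$ the drift is bounded uniformly in $\sigma$, so there is a unique strong solution \cite{Zv}, and $Z_{T_2}\ne0$ a.s. by Girsanov's theorem. Thus $Z$ is well defined and changes sign only during the excursion. Conditionally on the jump times, and uniformly in them and in $t$,
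\begin{equation}\label{mom}
\E(Z_t^-)^2\le M\sigma^2,\qquad\E\cosh2Z_t\le M .
\end{equation}
We have $f=e^{Z+h}(v-w_N+\sigma^2C_I^2/2)$. By \eqref{mom}, dropping the last term changes $\call^{1/2}$ by $O(\sigma^2)$. So we estimate \eqref{dec} with $f=e^{Z+h}(v-w_N)$. The resulting finite bound also shows that the control is admissible.

\emph{Third step. Before the excursion.} Here $Z^\circ<0$, and $F(0,-h)\le M\sigma^2$. Apply It\^o's formula to $F(t,Z^\circ_t)$. By \eqref{HJ} and \eqref{mom}, $\E\int_0^Tv^2dt\le Mh$. Then \eqref{Fbound} gives $\E\int_0^TF\,dt\le M\sigma^{3/2}$. Applying It\^o's formula to $m(t)F(t,Z^\circ_t)$, we get
\begin{equation}\label{up0}
\int_0^Tm(s)\,\E\big[v(s,0,Z^\circ_s)^2+c_\eta(s)|Z^\circ_s|\big]ds\le\alpha h\int_0^Tm\,c_\eta^{2/3}ds+M\sigma^{3/2}.
\end{equation}

\emph{Fourth step. During the excursion.} Since $\cala_1(y^-)^2\le-2\sqrt\eta\,y^-+\sigma_1^2$, \eqref{mom} gives $\E\int_s^T(Z^s_t)^-dt\le M\sigma^2$. Let $\phi(y)=\sigma_1^2-y$ for $y<0$, and $\phi(y)=\sigma_1^4/(y+\sigma_1^2)$ for $y\ge0$. Then $0\le\phi\le\sigma_1^2+y^-$. Also $\cala_1\phi\le-\hat v\one_{y<0}$, because $w_1\ge0$. It\^o's formula for $\omega(s,t)c_\eta(t)\phi(Z^s_t)$ yields
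\begin{equation}\label{up1}
\int_s^T\omega(s,t)\,c_\eta(t)\hat v(t)\,\P(Z^s_t<0)\,dt\le c_\eta(s)\,\E|Z^\circ_s|+M\sigma^2 .
\end{equation}

Next let $\phi_1(y)=y/\sigma_1^2$ for $y<0$, and $\phi_1(y)=\log(1+y/\sigma_1^2)$ for $y\ge0$. Then $2\sigma_1^2\cala_1\phi_1\ge(v-w_1)^2\one_{y\ge0}$. Apply It\^o's formula from the first time $Z^s$ reaches $0$. This gives
$$\E\int_s^T(v-w_1)^2\one_{Z^s_t\ge0}\,dt\le2\sigma_1^2\,\E\log\big(1+(Z^s_T)^+/\sigma_1^2\big)\le M\sigma^2|\log\sigma| .$$
The weight $e^{2Z}$ is bounded where $Z\le1$. Where $Z>1$ we have $(v-w_1)^2\le\sigma_1^4$ and can use \eqref{mom}. Hence
\begin{equation}\label{up2}
\E\int_s^T(f^s_t)^2\one_{Z^s_t\ge0}\,dt\le M\sigma^2|\log\sigma| .
\end{equation}

Finally, as the drift is bounded, Tanaka's formula bounds the expected local times of $Z^s$ by $M$. So $\E\int_s^T\varphi(Z^s_t)\,dt\le M\sigma^{-2}\int\varphi\,dy$ for Borel $\varphi\ge0$. Taking $\varphi(y)=\log^+(\sigma^2/|y|)$, we see that $b(s,t)=\E\log^+(1/|Z^s_t|)$ satisfies
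\begin{equation}\label{up3}
\int_s^Tb(s,t)\,dt\le M|\log\sigma| .
\end{equation}

\emph{Fifth step. After the excursion.} For $y>0$ we have $2\sigma^2\cala_0\log y\ge(v-w_2)^2$. Treating the weight as before, we find
\begin{equation}\label{up4}
\E[\ell^{s,t}\one_{Z^s_t>0}]\le M\sigma^2(1+b(s,t)).
\end{equation}
If $Z^s_t<0$, then $Z^{s,t}$ stays negative. By \eqref{HJ}, \eqref{Fbound} and \eqref{mom},
$$\E\Big[\one_{Z^s_t<0}\int_t^Tv^2dr\Big]\le Mh\,\P(Z^s_t<0)+M\big(\sigma^{3/2}+\sigma^2b(s,t)\big).$$
Since $(v-w_2)^2\le(1+\eta)w_2^2+2v^2/\eta$, and $Mh\le\eta$ for small $\sigma$, it follows that
\begin{equation}\label{up5}
\E[\ell^{s,t}\one_{Z^s_t<0}]\le e^{2h}\ell_\eta(t)\,\P(Z^s_t<0)+M\big(\sigma^{3/2}+\sigma^2b(s,t)\big).
\end{equation}

On $\{Z^s_t<0\}$ we have $(f^s_t)^2\le e^{2h}(\hat v-w_1)^2$. Combining this with \eqref{equal} and \eqref{up1}--\eqref{up5} gives
$$\Gamma(s)\le e^{2h}c_\eta(s)\,\E|Z^\circ_s|+M\sigma^{3/2}.$$
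By \eqref{dec} and \eqref{up0},
$$\call\le e^{2h}\alpha h\int_0^Tm\,c_\eta^{2/3}dt+M\sigma^{3/2}.$$
Since $\sigma^{3/2}=o(h)$, and $c_\eta\to c$ uniformly as $\eta\to0$, the proof is complete. \qed

\subsection{Systems with two inputs}

We close by checking that the obstruction of Theorem \ref{th:cross} disappears when trajectories can be steered around one another. The construction follows the encoding idea of \cite{Bi}, \cite{SA}. The process $I$ is again general.

\begin{proposition}\label{prop:two}
Suppose that every $B_i$ has rank at least $2$. For each $\eps>0$ there is a law $\kappa(t,i,y)$, uniformly Lipschitz in $y$ and of linear growth, whose loss is at most $\eps$ for all sufficiently small $\sigma\ge0$. In particular $\Delta(\sigma)\to0$.
\end{proposition}
\textbf{Proof.} The cost of a fixed Lipschitz law is continuous in $\sigma$, so by Lemma \ref{lem:stab} it suffices to treat $\sigma=0$. For a generic linear map $\pi:\R^n\to\R^2$, each $\pi B_i$ has a right inverse $\Theta_i$. Given processes $(a,b)$ with values in $\R^k\times\R^2$, the control
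\begin{equation}\label{ab}
u=a+\Theta_I(b-\pi A_IX-\pi B_Ia)
\end{equation}
gives $\pi\dot X=b$. Its cost is continuous in $(a,b)\in L^2$ and equals $V(0)$ at $(\bar u,\pi\dot{\bar X})$. So we can come within $\eps/2$ of $V(0)$ with a step process on a grid $(t_l)$, whose value $(a_{\bf i},b_{\bf i})$ on $[t_l,t_{l+1})$ depends only on the word ${\bf i}=(I_{t_0},\ldots,I_{t_l})$. On that interval $\pi X$ follows a deterministic affine curve $y_{\bf i}(t)$.

Perturb the vectors $b_{\bf i}$ slightly, by induction on $l$, so that different words of the same length give different points at each $t\in(t_l,t_{l+1}]$. If two words differ only in their last letter, it suffices that $b_{\bf i}\ne b_{\bf j}$. Otherwise it suffices that $b_{\bf i}-b_{\bf j}$ is not parallel to $y_{\bf i}(t_l)-y_{\bf j}(t_l)\ne0$. In the plane these conditions exclude a null set.

Fix a small $\eta>0$. For $t\in[t_l,t_{l+1})$, call a word of length $l+1$ active at $(t,i)$ if $t\ge t_l+\eta$ or if its last letter is $i$. By compactness, the active points $y_{\bf i}(t)$ are more than $2r$ apart for some $r>0$. Put
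$$(a,b)(t,i,y)=\sum_{{\bf i}\ \rm active}\big(1-|\pi y-y_{\bf i}(t)|/r\big)^+(a_{\bf i},b_{\bf i}),$$
and define $\kappa$ by \eqref{ab}. If $I$ is constant on each $[t_l,t_l+\eta]$, then by uniqueness the closed loop trajectory is the one produced by the step process. This event has probability tending to one as $\eta\to0$. Off it, the cost is bounded uniformly in $\eta$, since $(a,b)$ is. \qed

\begin{remark}\label{rem:JS}{\em
For noiseless phase-type models, Theorem 2 and Remark 4 of the preprint \cite{JS} state that a linear memoryless law is optimal among Lipschitz memoryless laws. This cannot hold in that generality. Take two decoupled copies of a system as in Corollary \ref{cor:semi}, driven by the same $I$ with phase-type holding times, and let $\sigma=0$. By Proposition \ref{prop:two}, the infimum over Lipschitz laws is $V(0)$. No linear memoryless law attains $V(0)$, because $\bar X_t$ is a nonzero multiple of $x$ while the optimal gain depends on the time of the last jump.
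}\end{remark}

\end{document}
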